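# An exactly unbiased and asymptotically efficient estimator of the Hurst parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an estimator of the Hurst parameter $H$ from $n$ consecutive second order increments $Y_0,\dots,Y_{n-1}$ of a process. Its expectation equals $H$ for every $n\ge3$ and every $H$-self-similar process with stationary increments such that $\mathbb E|\log|Y_0||<\infty$. For fractional Brownian motion with unknown scale and $0<H<1$, it is asymptotically Gaussian and attains the Cramér–Rao bound asymptotically, at a polynomial rate. It uses self-similarity only through the ratios 2 and 3. More generally, fix a finite set of integer ratios, and require an estimator to be unbiased when self-similarity is assumed for these ratios only. We determine its least possible asymptotic variance at fractional Brownian motion. This variance is the Cramér–Rao bound if and only if the ratios are not all powers of one integer. The results also cover sampled processes smoothed by a B-spline kernel.

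**Key words:** *Cramér–Rao bound, fractional Brownian motion, self-similar processes, small divisors, unbiased estimation.*

## 1 Introduction

The purpose of this work is to show that the Hurst parameter $H$ of a fractional Brownian motion $b_H$ can be estimated with no bias at all, and at no cost in asymptotic variance. The method is to add to a logarithmic variation estimator certain corrections whose mean is zero by self-similarity alone.

The question comes from Berzin and León [2]. They smooth $b_H$ by a kernel of bandwidth $\varepsilon$, and regress functionals of the second derivative $\ddot b_H^\varepsilon$ on the logarithm of the bandwidth. The functional $\log\int|\ddot b_H^\varepsilon|^\beta$ gives an asymptotically unbiased estimator, whose limiting variance is smallest for $\beta=2$. The functional $\int\log|\ddot b_H^\varepsilon|$, which corresponds to $\beta\to0$, gives an exactly unbiased estimator $\hat H_{\log}$. In that family one therefore chooses between exactness and precision.

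The same division runs through the literature. Likelihood methods are asymptotically efficient [7], [15], also for high frequency data [3], [9], but they come with no exact statement on their mean. Variation methods are developed in [5], [11] and [13]. Their bias can be reduced by an asymptotic expansion [16], and that of wavelet regression by simulation [14]. Averages of logarithms remain usable for stable processes [18], but they lose precision in the Gaussian case. To our knowledge no estimator was known to be both exactly unbiased and asymptotically efficient, even within the fractional Brownian model.

Let us describe the construction. Let $X$ be $H$-self-similar with stationary increments, and let $Y$ and $D_qY$ be its second order increments on the grids of steps $\varepsilon$ and $q\varepsilon$. If an integrable statistic $F$ satisfies $F(cy)=F(y)+d\log c$ for all $c>0$, then
$$\mathbb E[F(D_qY)-F(Y)]=d\,H\log q. \tag{1}$$
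The estimator $\hat H_{\log}$ rests on this identity. Every scale invariant $F$ supplies, in addition, an unbiased estimator of zero, which may be used to reduce the variance.

Two difficulties arise. First, the best correction depends on $H$. Estimated weights usually create a bias, and the dependence of the increments prevents us from removing it by splitting the sample. We place the preliminary estimation *inside* $F$, so that it is repeated at each scale and (1) is preserved.

Second, the corrections must be rich enough to remove all the excess variance, although $d$ is not allowed to depend on the data. We prove that this is so with the two ratios $q=2$ and $q=3$. The resulting estimator satisfies
$$\mathbb E\hat H_n=H\qquad(n\ge3)$$
whenever $\mathbb E|\log|Y_0||<\infty$. For $X=\sigma b_H$ it also satisfies
$$n\operatorname{var}\hat H_n=\frac1{I(H)}+O(n^{-\delta})$$
for some $\delta=\delta(H)>0$, where $I(H)$ is the Fisher information per observation when $\sigma$ is unknown.

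Both ratios matter. Suppose that an estimator remains unbiased when self-similarity is assumed only for $q=2,4,8,\dots$ Then it is asymptotically inefficient at every $H\in(0,1)$, whatever its form.

Several tools are borrowed. Differences with known mean are the control variates of simulation, see [8]. The description of Gaussian fixed points of aggregation by periodized homogeneous functions goes back to Sinai [17]; see also [10]. The regularity argument of Section 4.5.1 is of a kind familiar for Weierstrass series [12]. The rate comes from Baker's theorem [1].

Section 2 sets out the model. The estimator and the theorems are given in Section 3, and they are proved in Section 4.

## 2 Hypothesis and notation

Fix $\varepsilon>0$, an integer $r\ge2$, and a finite non-empty set $S$ of integers greater than 1. Put $p=\min S$. The main case is $r=2$, $S=\{2,3\}$.

Let $X$ be a real process on $\mathbb R$. If $r>2$, we assume it measurable with locally integrable paths. With $|t|=t_1+\dots+t_{r-2}$, put
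$$Z_j=\int_{[0,1]^{r-2}}\big[X(\varepsilon(j+1+|t|))-X(\varepsilon(j+|t|))\big]\,dt,\qquad Y_j=Z_{j+1}-Z_j .$$
For $r=2$ there is no integral, and these are the first and second order increments. For continuous $X$ we have $Y_j=\varepsilon^2\ddot X^\varepsilon(j\varepsilon)$, where $X^\varepsilon=\varepsilon^{-1}\varphi(\cdot/\varepsilon)*X$ and $\varphi$ is the B-spline $1_{[-1,0]}^{*r}$. We observe $Y_0,\dots,Y_{n-1}$.

For $H>0$, let $\mathcal M_S(H)$ be the class of processes such that:

- $X(0)=0$ and $X$ has stationary increments;
- $X(q\,\cdot)$ and $q^HX(\cdot)$ have the same law for each $q\in S$;
- $\mathbb E|\log|Y_0||<\infty$.

It contains $\sigma b_H$ when $\sigma>0$ and $0<H<1$.

On sequences, let $\tau$ be the shift and let
$$(D_qy)_j=q^{2-r}\sum_{0\le i_1,\dots,i_r<q}y_{qj+i_1+\dots+i_r}.$$
Cutting the two differences and the $r-2$ integrals into $q$ pieces shows that $D_qY$ is the sequence $Y$ built with $q\varepsilon$ in place of $\varepsilon$. Hence, for $X\in\mathcal M_S(H)$, $Y$ is stationary and
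$$D_q\tau^lY\overset{\rm law}=q^HY\qquad(q\in S,\ l\in\mathbb Z). \tag{2}$$

Let $\mathcal H$ be the space of real, even, $2\pi$-periodic, square integrable functions, with $\langle\phi,\psi\rangle=\frac1{2\pi}\int_{-\pi}^\pi\phi\psi$ and norm $\|\cdot\|$. For $0<h\le1$ put $\alpha=2h+2r-3$, $\nu=\alpha-1>0$, and
$$w(\lambda)=\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-\alpha},\qquad s=\frac{\partial_hw}{w},\qquad f(\lambda)=c_h\,|2\sin(\lambda/2)|^{2r}w(\lambda),$$
where $c_h$ is chosen so that $\langle f,1\rangle=1$. We usually omit $h$ from the notation. For $X=b_h$, the correlations of $Y$ are $\rho_k(h)=\langle f,\cos(k\,\cdot)\rangle$. They are averages of fourth differences of a multiple of $|x|^{2h}$, so
$$|\rho_k(h)|\le\mathbf C(1+|k|)^{-2} \tag{3}$$
uniformly on compact subsets of $(0,1)$.

For $|\lambda|\le\pi$, the Hurwitz zeta function gives
$$w(\lambda)=|\lambda|^{-\alpha}+(2\pi)^{-\alpha}\Big[\zeta\big(\alpha,1+\tfrac\lambda{2\pi}\big)+\zeta\big(\alpha,1-\tfrac\lambda{2\pi}\big)\Big]. \tag{4}$$
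The function $(\alpha-1)\zeta(\alpha,x)$ is entire in $\alpha$ and equals 1 at $\alpha=1$, and $2r-\alpha\ge1$. So $h\mapsto f$ extends to a smooth map from $[0,1]$ to $C[-\pi,\pi]$. In particular $\rho_k,\rho_k',\rho_k''$ are bounded on $[0,1]$, uniformly in $k$.

For a function $u$ on $\mathbb R$ put
$$\Pi u(\lambda)=\frac1{w(\lambda)}\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-\alpha}\,u(\log|\lambda+2\pi j|).$$
Thus $\Pi1=1$ and $\Pi(-2t)=s$. Let $\mathcal N_S$ be the set of the $\Pi u$ such that $u$ is locally square integrable and has period $\log q$ for every $q\in S$. Define
$$I(h)=\tfrac12\|s-\langle s,1\rangle\|^2,\qquad I_S(h)=\tfrac12\inf_{\phi\in\mathcal N_S}\|s-\phi\|^2 .$$
We shall see that $0<I_S\le I$. For $r=2$, $I$ is the usual information for the Hurst parameter with unknown scale [3], [6].

The symbol $\mathbf C$ denotes constants independent of $n$. We write $N^*$ for a standard Gaussian variable and $\mu=\mathbb E\log|N^*|$. Finally, $[x]_0^1$ is the projection of $x$ on $[0,1]$, and $\operatorname{cl}(x)$ its projection on $[-n^{-1/4},n^{-1/4}]$.

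## 3 Results

### 3.1 The estimator

We first define deterministic weights. Let $K=\lceil n^{1/8}\rceil$. For $h\in[0,1]$ and an even trigonometric polynomial $a$, put
$$U_qa(\lambda)=q^{4-2r-2h}\Big|\frac{\sin(q\lambda/2)}{\sin(\lambda/2)}\Big|^{2r}a(q\lambda),$$
$$\chi=\frac{U_p1-1}{2\log p},\qquad e_k=\cos(k\,\cdot)-\rho_k(h)-\rho_k'(h)\chi .$$
For $\theta=(\theta_0,(\theta_{q,k})_{q\in S,\,1\le k\le K})$, put
$$a_h(\theta)=\chi+\theta_0(U_p-1)\chi+\sum_{q\in S}\sum_{k=1}^K\theta_{q,k}(U_q-1)e_k .$$
Let $\theta(h)$ be the unique solution of the least squares problem
$$v_K(h)=\min_\theta\big\{2\|a_h(\theta)f\|^2+K^{-1}|\theta|^2\big\}, \tag{5}$$
where $|\cdot|$ is the Euclidean norm. Set $G(h)=\int_0^h\theta_0(x)\,dx$.

Next we define statistics of a sequence $y$, for a block length $m$. Let $y^*_t=(D_p\tau^ty)_0$ and
$$L(y)=\frac1m\sum_{t=0}^{m-1}\log|y_t|,\qquad\hat\gamma_k(y)=\frac1m\sum_{t=0}^{m-1}y_ty_{t+k}.$$
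The logarithmic and quadratic preliminary estimators are
$$\tilde H(y)=\Big[\frac{L(y^*)-L(y)}{\log p}\Big]_0^1,\qquad\check H(y)=\Big[\frac{\log\hat\gamma_0(y^*)-\log\hat\gamma_0(y)}{2\log p}\Big]_0^1 .$$
Put
$$A=\frac{L-\mu}{\log p}+G(\tilde H),\qquad B=\frac{\log\hat\gamma_0}{2\log p}+G(\check H),\qquad\Phi_q=\sum_{k=1}^K\theta_{q,k}(\check H)\Big(\frac{\hat\gamma_k}{\hat\gamma_0}-\rho_k(\check H)\Big).$$

Let $N$ be the largest multiple of $\prod_{q\in S}q$ not exceeding $n-(K+rp+r)\max S$. For such a statistic $F$, computed with $m=N/q$, write
$$\nabla_qF=\frac1q\sum_{l=0}^{q-1}\big[F(D_q\tau^lY)-F(\tau^{lm}Y)\big].$$
This involves only $Y_0,\dots,Y_{n-1}$. The estimator is
$$\hat H_n=\nabla_p\big(A+\operatorname{cl}(B-A)\big)+\sum_{q\in S}\nabla_q\operatorname{cl}(\Phi_q). \tag{6}$$
For the finitely many $n>r(p-1)$ with $N\le0$, we set $\hat H_n=\log|Y_0^*/Y_0|/\log p$.

The contribution of $L/\log p$ to $\nabla_pA$ is
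$$\frac1{N\log p}\sum_{t=0}^{N-1}\log\Big|\frac{Y_t^*}{Y_t}\Big|, \tag{7}$$
which is the sampled two-scale form of $\hat H_{\log}$.

### 3.2 Unbiasedness and almost sure convergence

**Theorem 3.1** *Let $H>0$ and $X\in\mathcal M_S(H)$.*

*1) For every $n>r(p-1)$, $\hat H_n$ is integrable and $\mathbb E\hat H_n=H$.*

*2) If $Y$ is ergodic, then $\hat H_n\to H$ almost surely as $n\to\infty$, with $\varepsilon$ fixed.*

**Remark:** $\hat H_n$ is unchanged if $X$ is multiplied by a non-zero constant or if an affine trend is added. When $X$ is self-similar, the law of $\hat H_n$ does not depend on $\varepsilon$. The results below therefore also apply when $\varepsilon\to0$ and the observation interval is fixed.

### 3.3 Convergence in law and optimality

**Theorem 3.2** *Let $X=\sigma b_H$, with $\sigma>0$ and $0<H<1$.*

*1) As $n\to\infty$,*
$$n\operatorname{var}\hat H_n\to\frac1{I_S(H)},\qquad\sqrt n\,(\hat H_n-H)\Rightarrow\mathcal N\Big(0,\frac1{I_S(H)}\Big).$$

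*2) Let $T_n$ be any function of $Z_0,\dots,Z_n$ whose expectation is $h$ under every Gaussian process of $\mathcal M_S(h)$, for all $0<h<1$. Then*
$$\liminf_{n\to\infty}n\operatorname{var}T_n\ge1/I_S(H).$$
*If $T_n$ is only assumed unbiased for fractional Brownian motions of all indices and scales, the same inequality holds with $I(H)$.*

The last assertion is the Cramér–Rao bound, classical for $r=2$.

### 3.4 The choice of the scales

**Theorem 3.3** *1) If all the elements of $S$ are powers of one integer, then $I_S(H)<I(H)$ for every $0<H<1$. Otherwise $I_S(H)=I(H)$ for every $0<H<1$.*

*2) In the second case, for each compact $J\subset(0,1)$ there is $\delta>0$ such that, for $X=\sigma b_H$,*
$$n\operatorname{var}\hat H_n=1/I(H)+O(n^{-\delta}),$$
*uniformly in $H\in J$ and $\sigma>0$.*

Together, the three theorems give the announced result.

**Corollary 3.1** *Take $r=2$ and $S=\{2,3\}$. For every $n\ge3$, $\hat H_n$ is unbiased for the index of every self-similar process with stationary increments such that $\mathbb E|\log|Y_0||<\infty$. At every fractional Brownian motion with $0<H<1$, it is asymptotically Gaussian with variance $1/(nI(H))$. No estimator based on the same sampled path and unbiased in the fractional Brownian model with unknown scale has a smaller asymptotic variance, at any $H$.*

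## 4 Proofs

### 4.1 The dilation operators

Here $h\in(0,1]$ is fixed. For an integer $q\ge2$ and $\lambda_l=(\lambda+2\pi l)/q$, define
$$R_q\phi(\lambda)=q^{-\alpha}\sum_{l=0}^{q-1}\frac{w(\lambda_l)}{w(\lambda)}\phi(\lambda_l),\qquad V_q\psi(\lambda)=q^{-\nu}\frac{w(\lambda)}{w(q\lambda)}\psi(q\lambda).$$
Grouping the integers by their residues modulo $q$ gives
$$R_q\Pi u=\Pi\big(u(\cdot-\log q)\big). \tag{8}$$
In particular, with $s_2=\Pi(4t^2)$,
$$R_q1=1,\qquad R_qs=s+2\log q,\qquad R_qs_2=s_2+4s\log q+4\log^2q. \tag{9}$$
The weights in $R_q$ are positive and sum to one, so $R_q$ is bounded on $\mathcal H$. A change of variable shows that its adjoint is $V_q$. The definitions also give $R_pR_q=R_qR_p$ and $V_q(af)=(U_qa)f$.

Put $\psi_0=\chi f=(V_p-1)f/(2\log p)$. By (9),
$$\langle\psi_0,1\rangle=0,\qquad\langle\psi_0,s\rangle=1. \tag{10}$$
Since $\partial_hf=(s-\langle f,s\rangle)f$, we have $\rho_k'=\langle(\cos(k\,\cdot)-\rho_k)f,s\rangle$. Therefore
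$$\langle e_kf,1\rangle=\langle e_kf,s\rangle=0. \tag{11}$$

**Lemma 4.1** *The map $\Pi$ is bounded and injective from $L^2(\mathbb R/(\log p)\mathbb Z)$ to $\mathcal H$. If $\phi\in\mathcal H$, $R_p\phi=\phi$, and $R_q\phi-\phi$ is constant for each $q\in S$, then $\phi\in\mathcal N_S$.*

*Proof of Lemma 4.1.* Let $u$ have period $\log p$. We have $(\Pi u)^2\le\Pi(u^2)$ and $|x|^{-\alpha}/w(x)\le\mathbf C\min(1,|x|^{-\alpha})$. Hence
$$\|\Pi u\|^2\le\mathbf C\int_{\mathbb R}\min(e^t,e^{-\nu t})\,u(t)^2dt\le\mathbf C\int_0^{\log p}u^2 .$$
Suppose $\Pi u=0$ and put $v(x)=|x|^{-\alpha}u(\log|x|)$. Then $v=-\sum_{j\ne0}v(\cdot+2\pi j)$ is integrable on $(-\pi,\pi)$. But $\int_0^1|v|=\sum_{j\ge1}p^{j\nu}\int_1^p|v|$, so $u=0$.

Now let $R_p\phi=\phi$ and $g=w\phi$. By iteration,
$$g(\lambda)=p^{-j\alpha}\sum_{l\bmod p^j}g\big((\lambda+2\pi l)/p^j\big).$$
In other words, $g$ is the $2\pi$-periodization of each of the functions
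$$g_j(x)=p^{-j\alpha}g(p^{-j}x)\,1_{\{|x|\le p^j\pi\}},\qquad j\ge0.$$
Let $d=g_1-g_0$. It equals $-p^{-\alpha}\sum_{l=1}^{p-1}g((x+2\pi l)/p)$ for $|x|\le\pi$, equals $p^{-\alpha}g(x/p)$ for $\pi<|x|\le p\pi$, and vanishes elsewhere. All these arguments of $g$ are at distance at least $\pi/p$ from $2\pi\mathbb Z$, and $w$ is bounded on that set. So $d\in L^1(\mathbb R)\cap L^2(\mathbb R)$.

Since $g_{j+1}-g_j=p^{-j\alpha}d(p^{-j}\cdot)$ and $\alpha>1$, the sequence $g_j-g_0$ converges in $L^1$, in $L^2$ and almost everywhere. The limit $g_\infty$ of $g_j$ is even, has periodization $g$, and satisfies $g_\infty(px)=p^{-\alpha}g_\infty(x)$. Thus $g_\infty(x)=|x|^{-\alpha}u(\log|x|)$, with $u$ locally square integrable and of period $\log p$. This means that $\phi=\Pi u$.

If $R_q\phi-\phi$ is a constant $c$, then (8) and injectivity give $u(\cdot-\log q)=u+c$. Integration over a period gives $c=0$, so $u$ has period $\log q$. $\square$

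By the lemma and (8), $\mathcal N_S=\bigcap_{q\in S}\ker(R_q-1)$. This space is closed, contains the constants, and does not contain $s$. Hence $0<I_S\le I$.

**Lemma 4.2** *We have $1/I_S(h)\le2\|a_h(\theta(h))f\|^2\le v_K(h)$, and $v_K(h)\to1/I_S(h)$ as $K\to\infty$.*

*Proof of Lemma 4.2.* Let $\mathcal E$ be the closed span of $(V_p-1)\psi_0$ and of the $(V_q-1)(e_kf)$, for $q\in S$ and $k\ge1$. We claim that
$$\mathcal E^\perp=\mathcal N_S+\mathbb Rs. \tag{12}$$
The right side is contained in the left by (8)–(11).

For the converse, note that $f$, $\psi_0$ and the $e_kf$ span all products of $f$ by even trigonometric polynomials. These products are dense in $\mathcal H$, because $f$ is bounded and positive almost everywhere. So the orthogonal complement of the $e_kf$ has dimension at most two. By (11), it is spanned by $1$ and $s$.

Let $\phi\perp\mathcal E$. By what precedes,
$$(R_q-1)\phi=c_q+d_qs\qquad(q\in S)$$
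for some constants $c_q,d_q$. Orthogonality to $(V_p-1)\psi_0$ and (10) give $d_p=0$. Since the operators commute,
$$2d_q\log p=(R_p-1)(R_q-1)\phi=(R_q-1)c_p=0.$$
Lemma 4.1 now applies to $\phi-c_ps/(2\log p)$, which proves (12).

As $\psi_0\perp\mathcal N_S$, it follows that
$$\psi_0+\mathcal E=\{\psi\in\mathcal H:\ \psi\perp\mathcal N_S,\ \langle\psi,s\rangle=1\}.$$
Let $\tilde s$ be the projection of $s$ on $\mathcal N_S^\perp$. The element of least norm in this set is $\psi^*=\tilde s/\|\tilde s\|^2$, and $2\|\psi^*\|^2=1/I_S$.

Every $a_h(\theta)f$ lies in $\psi_0+\mathcal E$, which gives the inequalities. Moreover $\psi^*$ is a limit of such elements with finitely supported $\theta$. For each of them the penalty in (5) tends to zero as $K\to\infty$. $\square$

**Lemma 4.3** *On $[0,1]$ we have $|\theta(h)|\le\mathbf CK^{1/2}$ and $|\theta'(h)|\le\mathbf CK^{5/2}$. For each $h_0>0$, $\theta_0$ is bounded on $[h_0,1]$, uniformly in $K$.*

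*Proof of Lemma 4.3.* Taking $\theta=0$ in (5) gives $v_K\le\mathbf C$, and hence the first bound.

The normal equations have the form $(M+K^{-1}\mathrm{Id})\theta=-b$, where $M$ is a Gram matrix of size at most $\mathbf CK$. The entries of $M$ and $b$ and their derivatives in $h$ are bounded. Therefore
$$|\theta'|\le K\,|b'+M'\theta|\le\mathbf CK^{5/2}.$$

Finally, (9)–(11) give $\langle a_h(\theta)f-\psi_0,s_2\rangle=4\theta_0\log p$. So $|\theta_0(h)|\le\mathbf C\|s_2\|$, which is bounded on $[h_0,1]$. $\square$

### 4.2 Unbiasedness and almost sure convergence

*Proof of Theorem 3.1.* 1) By (2), all the statistics are almost surely well defined, and the case $N\le0$ is immediate.

The statistics $\tilde H$, $\check H$, $B-A$ and $\Phi_q$ are invariant under $y\mapsto cy$ for $c>0$. Hence $F=A+\operatorname{cl}(B-A)$ satisfies
$$F(cy)=F(y)+\log c/\log p.$$
It differs from $L/\log p$ by a bounded function, so $F(Y)$ is integrable. By (2) and stationarity, each term of $\nabla_pF$ has expectation
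$$\mathbb EF(p^HY)-\mathbb EF(Y)=H.$$
The same argument applied to the bounded invariant statistic $\operatorname{cl}(\Phi_q)$ gives $\mathbb E\nabla_q\operatorname{cl}(\Phi_q)=0$.

2) The estimator is the sum of (7), of $\nabla_qG(\tilde H)$, and of a term bounded by $\mathbf Cn^{-1/4}$. By the ergodic theorem, (7) tends to $H$ and $\tilde H(\tau^{lm}Y)\to\min(H,1)$ almost surely. By (2), $\tilde H(D_p\tau^lY)$ has the same limit. Lemma 4.3 shows that $G$ is Lipschitz near that point, uniformly in $K$. So $\nabla_qG(\tilde H)\to0$. $\square$

### 4.3 Convergence in law

Let $X=\sigma b_H$, with $H$ in a compact set $J\subset(0,1)$, and take $h=H$ in the spectral notation. By scale invariance we may assume $\mathbb EY_0^2=1$. We write $\mathcal O(x_n)$ for a random variable whose $L^k(\Omega)$ norm is $O(x_n)$ for every finite $k$, uniformly in $H\in J$ and in the lag when there is one.

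For a quadratic form $\xi(y)=\sum_{0\le i,j\le d}c_{ij}y_iy_j$, put
$$|\xi|=\sum|c_{ij}|,\qquad\bar\xi_m(y)=\frac1m\sum_{t=0}^{m-1}\xi(\tau^ty).$$
Call $a(\lambda)=\sum c_{ij}\cos((i-j)\lambda)$ its *symbol*. The form $\xi(q^{-H}D_q\,\cdot)$ has symbol $U_qa$.

**Lemma 4.4** *1) We have $\mathbb E\bar\xi_m(Y)=\langle af,1\rangle$ and*
$$\bar\xi_m(Y)-\mathbb E\bar\xi_m(Y)=\mathcal O(|\xi|m^{-1/2}),\qquad\big|m\operatorname{var}\bar\xi_m(Y)-2\|af\|^2\big|\le\mathbf C|\xi|^2\frac{1+d}m.$$

*2) We have $L(Y)-\mu=\mathcal O(m^{-1/2})$ and $1/\hat\gamma_0(Y)=\mathcal O(1)$. The same holds for $p^{-H}Y^*$.*

*Proof of Lemma 4.4.* 1) The formula for the mean is immediate. Next,
$$\operatorname{cov}(Y_iY_j,Y_{t+k}Y_{t+l})=\rho_{t+k-i}\rho_{t+l-j}+\rho_{t+l-i}\rho_{t+k-j}.$$
By Parseval's identity, the sum over $t\in\mathbb Z$ is $2\langle f\cos((i-j)\cdot),f\cos((k-l)\cdot)\rangle$. By (3), the sum of the absolute values is at most $\mathbf C$, and at most $\mathbf C(1+d)$ after multiplication by $|t|$. This gives the variance formula and the $L^2$ bound. All $L^k$ norms are equivalent on the second Wiener chaos.

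2) We use [4, Theorem 1(i)]: if jointly Gaussian standard variables $N_j$ have covariance matrix at most $\kappa\,\mathrm{Id}$, then
$$\mathbb E\prod_jF_j(N_j)\le\prod_j\big(\mathbb EF_j(N^*)^\kappa\big)^{1/\kappa}$$
for all measurable $F_j\ge0$. Both $Y$ and $p^{-H}Y^*$ have unit variance and a spectral density bounded by some $\kappa$ depending only on $J$, $r$ and $p$. For either sequence and $|t|\le1/(2\kappa)$,
$$\mathbb Ee^{tm(L-\mu)}\le\big(\mathbb Ee^{\kappa t(\log|N^*|-\mu)}\big)^{m/\kappa}\le e^{\mathbf Cmt^2}.$$
Thus $\mathbb Ee^{\sqrt m|L-\mu|}\le\mathbf C$ for large $m$. Both assertions follow, since $1/\hat\gamma_0\le e^{-2L}$ by the arithmetic-geometric inequality. $\square$

*Proof of Theorem 3.2, 1).* We first expand the block statistics at $y=Y$, with $m=N/q$.

Since $0\le x-1-\log x\le(x-1)^2/x$, Lemma 4.4 gives $\log\hat\gamma_0=\hat\gamma_0-1+\mathcal O(1/n)$, for $Y$ and for $p^{-H}Y^*$. Also $|[x]_0^1-x|\le\mathbf C(x-H)^2$. Hence $\tilde H-H=\mathcal O(n^{-1/2})$ and
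$$\check H-H=\frac{p^{-2H}\hat\gamma_0(Y^*)-\hat\gamma_0(Y)}{2\log p}+\mathcal O(1/n). \tag{13}$$
The main term is the average of a form with symbol $\chi$. It is centered, so it is $\mathcal O(n^{-1/2})$. Similarly,
$$\frac{\hat\gamma_k}{\hat\gamma_0}-\rho_k(\check H)=\hat\gamma_k-\rho_k(H)\hat\gamma_0-\rho_k'(H)(\check H-H)+\mathcal O(1/n). \tag{14}$$
After substitution of (13), the main term is the average of a form with symbol $e_k$. It is again centered and $\mathcal O(n^{-1/2})$.

By Lemma 4.3, $|\theta(\check H)-\theta(H)|=\mathcal O(K^{5/2}n^{-1/2})$. The vector of the quantities (14), for $1\le k\le K$, has norm $\mathcal O(K^{1/2}n^{-1/2})$. The Cauchy–Schwarz inequality, and Taylor's formula for $G$, then give
$$B=G(H)-\frac1{2\log p}+\bar\xi^{\,0}_m+\mathcal O(K^3/n),\qquad\Phi_q=\bar\xi^{\,q}_m+\mathcal O(K^3/n). \tag{15}$$
Here $\xi^0$ and $\xi^q$ are deterministic forms with $|\xi|+d\le\mathbf CK$. Their symbols are, respectively,
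$$\frac1{2\log p}+\theta_0(H)\chi\qquad\text{and}\qquad\sum_{k=1}^K\theta_{q,k}(H)e_k .$$

The same bounds show that $B-A$ and $\Phi_q$ are $\mathcal O(Kn^{-1/2})=\mathcal O(n^{-3/8})$. Since $|x-\operatorname{cl}(x)|\le n^{1/2}|x|^3$, removing the truncations costs $\mathcal O(n^{-5/8})$. This is also the order of $K^3/n$.

These expansions apply to $\tau^{lm}Y$ and to $q^{-H}D_q\tau^lY$, which have the law of $Y$. We have
$$B(D_p\tau^lY)=H+B(p^{-H}D_p\tau^lY),$$
and $\Phi_q$ is scale invariant. Since $\tau^tD_q\tau^l=D_q\tau^{qt+l}$, every form $\xi$ satisfies
$$\frac1q\sum_{l=0}^{q-1}\big[\bar\xi_m(q^{-H}D_q\tau^lY)-\bar\xi_m(\tau^{lm}Y)\big]=\frac1N\sum_{t=0}^{N-1}\big[\xi(q^{-H}D_q\tau^tY)-\xi(\tau^tY)\big].$$
On symbols this operation is $U_q-1$. Inserting (15) in (6), we obtain
$$\hat H_n-H=\bar\xi_N(Y)+\mathcal O(n^{-5/8}),$$
where $\xi$ has symbol $a_H(\theta(H))$ and $|\xi|+d\le\mathbf CK$. By (9) and (10), $\bar\xi_N(Y)$ is centered. Lemma 4.4 now yields
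$$n\operatorname{var}\hat H_n=2\|a_H(\theta(H))f\|^2+O(n^{-1/8}), \tag{16}$$
uniformly on $J$. By Lemma 4.2 the limit is $1/I_S(H)$.

Finally, diagonalization gives $\sqrt N\,\bar\xi_N(Y)=\sum_i\beta_i(N_i^2-1)$, with independent standard Gaussian variables $N_i$ and
$$\max_i|\beta_i|\le\|f\|_\infty|\xi|N^{-1/2}\to0.$$
Lyapunov's theorem gives the convergence in law. $\square$

### 4.4 The lower bound

*Proof of Theorem 3.2, 2).* By a change of time scale we take $\varepsilon=1$. Let $u$ be bounded, with period $\log q$ for all $q\in S$. For small $t$, let $X^{(t)}$ be the continuous centered Gaussian process, null at zero, with stationary increments and spectral density
$$c\,|x|^{-1-2H-2t}e^{-tu(\log|x|)}.$$
Choose $c$ so that $X^{(0)}$ has the law of $\sigma b_H$. Then $X^{(t)}\in\mathcal M_S(H+t)$. If $u$ is constant, $X^{(t)}$ is a fractional Brownian motion.

At $t=0$, the spectral density of $Z$ is
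$$g(\lambda)=c'|2\sin(\lambda/2)|^{2r-2}w(\lambda)\asymp|\lambda|^{1-2H}\qquad(|\lambda|\le\pi).$$
Its logarithmic derivative in $t$ is $\phi=s-\Pi u$, which is $O(1+|\log|\lambda||)$.

Let $\Gamma_t$ be the covariance matrix of $Z_0,\dots,Z_n$. For fixed $n$, the chi-square divergence of the law at $t$ from the law at $0$ is $t^2J_n+o(t^2)$, where $J_n=\frac12\operatorname{tr}[(\Gamma_0^{-1}\dot\Gamma_0)^2]$. Since $\mathbb E_tT_n-\mathbb E_0T_n=t$, the Cauchy–Schwarz inequality gives
$$\operatorname{var}T_n\ge1/J_n.$$

To bound $J_n$, let $P_0,\dots,P_n$ be an orthonormal basis of the span of $1,e^{i\lambda},\dots,e^{in\lambda}$ in $L^2(g\,d\lambda/2\pi)$. By Bessel's inequality,
$$2J_n=\sum_{j,k}\Big|\int_{-\pi}^\pi\phi P_j\overline{P_k}\,g\,\frac{d\lambda}{2\pi}\Big|^2\le\int_{-\pi}^\pi\phi^2g\sum_j|P_j|^2\,\frac{d\lambda}{2\pi}.$$
The sum $\sum_j|P_j(\lambda)|^2$ is the maximum of $|P(\lambda)|^2$ over the unit vectors $P$ of that span. Write $P$ as its convolution with $\sum_{j=0}^ne^{ij\lambda}$ and apply Cauchy–Schwarz. This gives the classical bound
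$$\sum_j|P_j|^2\le(n+1)\,\mathcal F_n(1/g),$$
where $\mathcal F_n$ is the Fejér mean of degree $n$.

If $H<1/2$, then $1/g\in L^1$ and $\phi^2g$ is bounded. If $H\ge1/2$, then $1/g$ is bounded and $\phi^2g\in L^k$ for some $k>1$. In both cases, the norm convergence of Fejér means gives $\langle\phi^2g,\mathcal F_n(1/g)\rangle\to\|\phi\|^2$. Hence
$$\liminf_{n\to\infty}n\operatorname{var}T_n\ge2/\|s-\Pi u\|^2 .$$
By truncation and Lemma 4.1, these $\Pi u$ are dense in $\mathcal N_S$. Optimizing over them gives $1/I_S(H)$, and optimizing over constants gives $1/I(H)$. $\square$

### 4.5 The choice of the scales

In this section $b$ denotes a continuous, even, $2\pi$-periodic function with
$$\|b\|_w:=\sup_{0<x\le\pi}x^{1/4-\alpha}|b(x)|<\infty .$$
Then $|bw|\le\mathbf C\|b\|_w|\lambda|^{-1/4}$ on $[-\pi,\pi]$, so $\|bw\|\le\mathbf C\|b\|_w$. Put $\mathcal T_qb=q^{-\nu}b(q\,\cdot)$. We have $V_q(bw)=(\mathcal T_qb)w$ and $\|\mathcal T_qb\|_w\le\mathbf C\|b\|_w$.

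The Weierstrass series
$$\mathcal Wb(t)=\sum_{j\in\mathbb Z}(p^je^t)^{-\nu}\,b(p^je^t)$$
defines a continuous function of period $\log p$. For bounded $u$ of the same period, unfolding the integral gives the first of the identities
$$\langle bw,\Pi u\rangle=\frac1\pi\int_0^{\log p}u\,\mathcal Wb,\qquad\mathcal W\mathcal T_qb=\mathcal Wb(\cdot+\log q); \tag{17}$$
the second is immediate. If $\mathcal Wb=0$, then the function
$$c(x)=-\sum_{j\ge0}p^{-j\nu}b(p^jx)=\sum_{j\ge1}p^{j\nu}b(p^{-j}x) \tag{18}$$
solves $(\mathcal T_p-1)c=b$. The first series shows that $c$ is continuous, even and $2\pi$-periodic. The second shows that $\|c\|_w\le\mathbf C\|b\|_w$.

We shall apply this to $b_1=(s-\langle s,1\rangle)/w$, which is smooth outside $2\pi\mathbb Z$. By (4),
$$b_1(x)\sim-2x^\alpha\log x\quad(x\downarrow0),\qquad|b_1^{(k)}(x)|\le\mathbf C_kx^{\alpha-k}(1+|\log x|)\quad(0<x\le\pi). \tag{19}$$

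#### 4.5.1 The dichotomy

*Proof of Theorem 3.3, 1).* Suppose that $\log q/\log p$ is irrational for some $q\in S$. A locally square integrable function with both periods $\log p$ and $\log q$ is constant, as its Fourier coefficients show. Then $\mathcal N_S$ consists of the constants and $I_S=I$.

Otherwise the numbers $\log q$, $q\in S$, generate a group $(\log q_0)\mathbb Z$ with $q_0>1$. The number $q_0$ is rational and a positive power of it is an integer, so it is an integer. This is therefore exactly the case where $S$ consists of powers of one integer. As $\mathcal N_S=\mathcal N_{\{q_0\}}$, we may assume $S=\{p\}$.

Suppose that $I_S(H)=I(H)$. Then the projection of $s$ on $\mathcal N_S$ is the constant $\langle s,1\rangle$, so $b_1w\perp\mathcal N_S$. By (17), $\mathcal Wb_1=0$. Let $c$ be given by (18) with $b=b_1$.

Every term of the second series in (18) is smooth on $(0,2\pi p)$. By (19), each derivative of the $j$-th term is $O(jp^{-j})$, locally uniformly. So $c$ is smooth on $(0,2\pi p)$. This interval is longer than the period of $c$, so $c$ is smooth on $\mathbb R$.

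Hence $b_1=(\mathcal T_p-1)c$ is smooth at $0$. But a smooth function cannot be equivalent to $-2x^\alpha\log x$. This contradiction proves $I_S(H)<I(H)$. $\square$

#### 4.5.2 The rate

*Proof of Theorem 3.3, 2).* By (16) and Lemma 4.2, it is enough to prove that
$$v_K(H)\le1/I(H)+\mathbf CK^{-\delta'} \tag{20}$$
on $J$, for some $\delta'>0$. Fix $q\in S$ with $\log q/\log p$ irrational. Fix $0<\gamma<\min(1/2,\inf_J\nu)$, and let $\|\cdot\|_\gamma$ be the sum of the supremum norm and the $\gamma$-Hölder seminorm. All constants are uniform on $J$. The first series in (18) gives $\|c\|_\gamma\le\mathbf C\|b\|_\gamma$.

*Step 1: a right inverse of $\mathcal W$.* Choose a smooth $\omega$, compactly supported in $(0,2\log p)$, with $\sum_j\omega(\cdot+j\log p)=1$. Let $\ell\ge2$ be an integer. For continuous $u$ of period $\log p$, let $\Sigma_0u$ be the even $2\pi$-periodic function equal on $(0,\pi]$ to
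$$x^\nu\,\omega(\log x+\ell\log p)\,u(\log x).$$
With constants independent of $\ell$,
$$\|\Sigma_0u\|_\infty\le\mathbf Cp^{-\ell\nu}\|u\|_\infty,\qquad\|\Sigma_0u\|_\gamma\le\mathbf Cp^{-\ell(\nu-\gamma)}\|u\|_\gamma .$$

In $\mathcal W\Sigma_0u(t)$, the terms with $p^je^t\le\pi$ add up to $u(t)$. The function $\Sigma_0u$ vanishes near $\pi$, and $\gamma<\nu$. So, in each of the two norms, the sum of the other terms is at most $\mathbf C$ times the norm of $\Sigma_0u$.

Fix $\ell$ so large that $\mathcal W\Sigma_0-1$ has operator norm at most $1/2$ for both norms. Then $\Sigma=\Sigma_0(\mathcal W\Sigma_0)^{-1}$ satisfies
$$\mathcal W\Sigma u=u,\qquad\|\Sigma u\|_w\le\mathbf C\|u\|_\infty,\qquad\|\Sigma u\|_\gamma\le\mathbf C\|u\|_\gamma .$$

*Step 2: small divisors.* Here $\psi^*=b_1w/(2I(H))$. Let $b=(\psi^*-\psi_0)/w$ and $u=\mathcal Wb$. By (19) and the definition of $\psi_0$,
$$|b(x)|+x|b'(x)|\le\mathbf Cx^\alpha(1+|\log x|)\qquad(0<x\le\pi).$$
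Consider $e^{-\nu t}b(e^t)$ on a unit interval centered at $t_0$. Its $\gamma$-Hölder norm is $O((1+|t_0|)e^{t_0})$ for $t_0\le0$, and $O(e^{(\gamma-\nu)t_0})$ for $t_0\ge0$. Hence $\|u\|_\gamma\le\mathbf C$. By (17) and $\langle\psi^*-\psi_0,1\rangle=0$, $u$ has mean zero. Its Fejér mean $u_M$ of degree $M$ satisfies
$$\|u-u_M\|_\infty\le\mathbf CM^{-\gamma},\qquad\|u_M\|_\gamma\le\mathbf C.$$

By Baker's theorem [1, Theorem 3.1], there are $c_0,\kappa_0>0$ such that
$$|k\log q-l\log p|\ge c_0\max(|k|,|l|)^{-\kappa_0}\qquad\text{for all }(k,l)\in\mathbb Z^2\setminus\{0\}.$$
For $k\ne0$, divide the $k$-th Fourier coefficient of $u_M$ by $e^{2\pi ik\log q/\log p}-1$. This gives a real function $z$ of mean zero with
$$z(\cdot+\log q)-z=u_M,\qquad\|z\|_\gamma\le\mathbf C\Lambda,\qquad\Lambda:=M^{\kappa_0+2}.$$

Put $b_q=\Sigma z$. By (17), $\langle b_qw,1\rangle=0$, and $\mathcal W$ annihilates
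$$b-(\mathcal T_q-1)b_q-\Sigma(u-u_M).$$
By (18), this function equals $(\mathcal T_p-1)b_p$ for some $b_p$. Thus, with $i$ ranging over $\{p,q\}$,
$$\Big\|\psi^*-\psi_0-\sum_i(V_i-1)(b_iw)\Big\|\le\mathbf CM^{-\gamma},\qquad\|b_i\|_w+\|b_i\|_\gamma\le\mathbf C\Lambda. \tag{21}$$

*Step 3: passage to polynomials.* For $0<\eta<1$, let $a_i$ be the Fejér mean of degree $K$ of
$$\frac{b_i(\lambda)}{c_H\max(|2\sin(\lambda/2)|,\eta)^{2r}} .$$
This function has $\gamma$-Hölder norm at most $\mathbf C\Lambda\eta^{-2r-1}$. Its product with $f$ differs from $b_iw$ only where $|2\sin(\lambda/2)|<\eta$, and there by at most $|b_iw|$. Therefore
$$\|a_if-b_iw\|\le\mathbf C\Lambda(\eta^{1/4}+\eta^{-2r-1}K^{-\gamma}),\qquad\|a_i\|\le\mathbf C\Lambda\eta^{-2r}.$$
Take $\eta=K^{-\gamma/(4r+2)}$ and $M=\lceil\eta^{-1/(8\kappa_0+16)}\rceil$, so that $\Lambda\le\mathbf C\eta^{-1/8}$. Then $\|a_i\|\le\mathbf CK^{1/4}$. With (21), we find $0<\delta'\le1/2$ such that
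$$\Big\|\psi^*-\psi_0-\sum_i(V_i-1)(a_if)\Big\|+|\langle a_qf,1\rangle|\le\mathbf CK^{-\delta'}. \tag{22}$$

*Step 4: the weights.* Let $\vartheta_{i,k}$ be the cosine coefficients of $a_i$. By the definition of $e_k$,
$$a_i=c_i+d_i\chi+\sum_{k=1}^K\vartheta_{i,k}e_k,\qquad c_i=\langle a_if,1\rangle,\quad d_i=\langle a_i,\partial_hf\rangle .$$
Both $|d_i|$ and the Euclidean norm of $(\vartheta_{i,k})_k$ are at most $\mathbf CK^{1/4}$.

By (22), $|c_q|\le\mathbf CK^{-\delta'}$. Taking the scalar product with $s$ in (22) and using (9) gives $|c_p\log p+c_q\log q|\le\mathbf CK^{-\delta'}$. So both constants $c_i$ can be discarded at a cost $\mathbf CK^{-\delta'}$.

The only remaining term that does not occur in $a_H(\theta)$ is $d_q(U_q-1)\chi$. Since $U_p$ and $U_q$ commute,
$$(U_q-1)\chi=(U_p-1)\chi_1,\qquad\chi_1=\frac{U_q1-1}{2\log p}.$$
The polynomial $\chi_1$ has degree $r(q-1)$ and $\langle\chi_1f,1\rangle=0$. So it is a combination of $\chi,e_1,\dots,e_{r(q-1)}$ with bounded coefficients.

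For large $K$ we have thus found $\theta$ with
$$|\theta|\le\mathbf CK^{1/4},\qquad\|a_H(\theta)f-\psi^*\|\le\mathbf CK^{-\delta'}.$$
Since $2\|\psi^*\|^2=1/I(H)$, inserting this $\theta$ in (5) proves (20). $\square$

**Final remark:** The kernel was taken to be a B-spline so that the observations at bandwidth $q\varepsilon$ are functions of those at bandwidth $\varepsilon$. General kernels are not covered. Unbiasedness is exact and needs no Gaussian assumption, whereas the optimality statements are asymptotic and concern fractional Brownian motion. No attempt has been made to optimize the exponent $\delta$, the number of lags $K$ or the truncation level.
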